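# On the Cost of Trading a Markov Trajectory for Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learners and testers for Markov chains often treat a trajectory as a supply of independent samples from the rows of the transition matrix, and wait for the $k$-cover time to collect $k$ samples from each row. We ask when one kind of data can be converted into the other so that even an observer who knows the chain cannot detect the conversion.

Our first result shows that the waiting time can be halved. For every chain on $n$ states with transition probabilities of order $1/n$, and every $k=o(\log n)$, a trajectory can simulate $k$ samples per row after half of the $k$-cover time, although polynomially many states are still unvisited. The constant $1/2$ is sharp in a vanishing neighbourhood of every such chain.

Our second result concerns conversion with no loss of sample size. For every irreducible chain with known stationary distribution, $D$ nonzero entries and hitting times at most $H$, a trajectory of length $m$ and $m$ row samples simulate each other with error $O(\sqrt{DH/m})$. We prove matching minimax lower bounds in both directions. For nearly uniform doubly stochastic chains, the two kinds of data are equivalent exactly when $m\gg n^3$, although $O(n^2)$ steps suffice for learning.

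**Keywords:** Markov chains, $k$-cover time, generative model, Le Cam deficiency, lower bound

## 1 Introduction

There are two standard ways to observe an unknown transition matrix $M$. One is a single trajectory. The other is a collection of independent samples from each row, often called a generative model.

The successors of a state along a trajectory are independent samples from its row. Chan, Ding and Li [2] use this to turn learners and testers for distributions into ones for irreducible chains, at the price of the $k$-cover time. Related reductions underlie [3–6]. Liu and Cheng [1] argue in the opposite direction. To bound the cost of learning from below, their Algorithm 2 assembles a trajectory out of independent samples from a row, for chains with entries $(1\pm\lambda)/n$.

These two reductions compare the cost of particular tasks, up to constant factors. They suggest a question about the data themselves:

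> When can a trajectory and independent row samples be substituted for each other in every statistical task at once? Is the $k$-cover time the price?

We are not aware of earlier work on this question for finite chains. We answer it in two regimes, and in neither is the answer the $k$-cover time. With few samples per row, the price for dense chains is half of it. For conversion at equal sample size, the threshold is the number of parameters multiplied by the hitting time.

### 1.1 Organization

Section 2 gives definitions and discusses earlier work, and Section 3 states the results. Section 4 proves the threshold at half of the $k$-cover time. Sections 5 and 6 prove the upper and lower bounds at equal sample size. Section 7 concludes.

### 1.2 Notations

Throughout, $M$ is an irreducible transition matrix on $[n]$ with rows $M_i$ and stationary distribution $\pi$. For a trajectory $X_0,X_1,\dots$, let $N_i(t)=|\{0\le s<t:X_s=i\}|$. This is the number of successors of $i$ observed by time $t$. Let
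$$t_{\rm hit}=\max_{x,y}\mathbb E_x\min\{t\ge1:X_t=y\},$$
so that $t_{\rm hit}\ge1/\pi_i$ for all $i$.

We write $d_{\rm TV}$, $\mathrm{KL}$ and $\chi^2$ for the usual divergences. Logarithms are natural unless a base is shown. The positive constants $c,C$ may change between lines. They are universal, except in Section 4, where they may depend on $\Lambda$ and $\epsilon$.

## 2 Preliminaries

### 2.1 Simulation and Deficiency

Let $\mathsf T_m(M)$ be the law of $(X_0,\dots,X_m)$ with $X_0\sim\pi$. For $\mathbf k=(k_1,\dots,k_n)$, let $\mathsf G_{\mathbf k}(M)=\bigotimes_iM_i^{\otimes k_i}$. We write $\mathsf G_k$ when every $k_i$ equals $k$.

**Definition 1 (Deficiency [7]).** *A simulator from a source $\mathsf A$ to a target $\mathsf B$ is a randomized map that does not depend on $M$. Its error at $M$ is the total variation distance between $\mathsf B(M)$ and the law of its output on input drawn from $\mathsf A(M)$. The deficiency $\delta_{\mathcal C}(\mathsf A\to\mathsf B)$ is the infimum, over simulators, of the worst error on the class $\mathcal C$.*

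A simulator transfers every learner or tester from the target to the source, changing its failure probability by at most the error.

We use $2d_{\rm TV}^2\le\mathrm{KL}\le\chi^2$, the chain rule for $\mathrm{KL}$, and the following inequality.

**Fact 1 (Gaussian log-Sobolev inequality [14]).** *If a law $P$ on $\mathbb R$ has a smooth positive density $\varphi$ with respect to a Gaussian law $\Gamma$ of variance $v$, then $\mathrm{KL}(P\|\Gamma)\le\frac v2\,\mathbb E_P[((\log\varphi)')^2]$.*

### 2.2 Successors and the $k$-Cover Time

**Definition 2 ($k$-cover time [2]).** $t^{(k)}_{\rm cov}(M)=\max_x\mathbb E_x\min\{t:N_i(t)\ge k\text{ for all }i\}$.

Whether the visit at time $0$ is counted does not affect our results. The reductions above rest on the following standard fact.

**Fact 2.** *A procedure appends entries to $n$ lists one at a time, choosing the list from the past. Suppose that each entry appended to list $i$ has conditional law $M_i$ given the past, and that almost surely list $i$ eventually has at least $k_i$ entries. Then the first $k_i$ entries of the lists have joint law $\mathsf G_{\mathbf k}(M)$.*

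To see this, prescribe values of positive probability for these entries. The product of $\mathbb 1\{\text{entry equals its prescribed value }j\}/M_{ij}$ over the entries revealed so far is a bounded martingale of mean one.

### 2.3 Earlier Work on Simulating Samples

The closest work in spirit is by Grama and Neumann [8]. They prove local asymptotic equivalence between nonparametric autoregression and regression with a fixed design. Their chains mix uniformly, and their hypotheses concern smoothness. Here the state space grows, the chain may be periodic or slowly mixing, and we seek matching bounds.

Sample amplification [9, 10] turns $k$ independent samples on $d$ symbols into $k+\Theta(k/\sqrt d)$ samples with small constant error. From it we take the idea of hiding draws from an estimated distribution among real draws. Amplifying every row by enough to cover the worst shortfall would lose a logarithmic factor, which Section 5 avoids by inserting such draws adaptively. Section 6 compares Bayes risks, as in [7, 10]. Its new ingredient is a loss whose weights depend on the observed flows between states.

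Half of the cover time is also the mixing time of many lamplighter walks [11, 12]. The reason is that a random unvisited set of size $o(\sqrt n)$ is hidden by ordinary fluctuations, and we borrow this idea. In our setting the output must also be decoupled from the unvisited set, and the lower bound must hold against every simulator. The paired perturbations of Section 4.3 follow Paninski [13], as do the chains in [1].

## 3 Main Results

### 3.1 Half of the $k$-Cover Time

Call $M$ *$\Lambda$-dense* if $1/(\Lambda n)\le M_{ij}\le\Lambda/n$ for all $i,j$. This includes the chains of [1] for fixed $\lambda<1$. For a transition matrix $P$, let $\mathcal B(P)$ be the set of transition matrices $M$ with $|M_{ij}-P_{ij}|\le P_{ij}/\log n$ for all $i,j$.

**Theorem 1.** *Fix $\Lambda>1$ and $\epsilon\in(0,1/2)$, and let $1\le k=o(\log n)$. The following hold uniformly as $n\to\infty$.*

*(a) For every $m$, there is a simulator from $\mathsf T_m$ to $\mathsf G_k$ whose error is $o(1)$ at every $\Lambda$-dense $M$ with $m\ge(\frac12+\epsilon)\,t^{(k)}_{\rm cov}(M)$.*

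*(b) Let $P$ be $\Lambda$-dense. Every chain in $\mathcal B(P)$ has $k$-cover time $(1+o(1))\,t^{(k)}_{\rm cov}(P)$. If $m\le(\frac12-\epsilon)\,t^{(k)}_{\rm cov}(P)$, then $\delta_{\mathcal B(P)}(\mathsf T_m\to\mathsf G_k)=1-o(1)$.*

### 3.2 Conversion at Equal Sample Size

To match the sample sizes, we now fix $\pi$ and set $k_i=\lfloor m\pi_i\rfloor$.

**Theorem 2 (Upper bound).** *Given $\pi$, $m$ and $H$, there are simulators from $\mathsf T_m$ to $\mathsf G_{\mathbf k}$ and from $\mathsf G_{\mathbf k}$ to $\mathsf T_m$ with the following property. At every irreducible $M$ with stationary distribution $\pi$ and $t_{\rm hit}\le H$, both have error at most*
$$C\sqrt{DH/m},$$
*where $D$ is the number of nonzero entries of $M$.*

The theorem needs no reversibility, aperiodicity, knowledge of the support, or lower bound on the nonzero entries.

For $\gamma\in(0,1]$, let $\mathcal U_\gamma$ consist of the matrices $(1-\gamma)\mathrm{Id}+\gamma Q$, where $Q$ is doubly stochastic and $|nQ_{ij}-1|\le1/2$ for all $i,j$. These chains have $t_{\rm hit}\le2n/\gamma$.

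**Theorem 3 (Lower bound).** *There is a universal $n_0$ such that, if $m=nk$, $n\ge n_0$ and $\gamma m\ge n_0$, then both $\delta_{\mathcal U_\gamma}(\mathsf T_m\to\mathsf G_k)$ and $\delta_{\mathcal U_\gamma}(\mathsf G_k\to\mathsf T_m)$ are at least*
$$c\min\Big\{1,\sqrt{n^3/(\gamma m)}\Big\}.$$

This matches Theorem 2 on each $\mathcal U_\gamma$. Taking $\gamma=\max\{2n/H,\,n_0/m\}$ gives the following.

**Corollary 1.** *Let $n\ge n_0$, $H\ge2n$ and $m=nk$. On the class of doubly stochastic chains with $t_{\rm hit}\le H$, both deficiencies between $\mathsf T_m$ and $\mathsf G_k$ are*
$$\Theta\Big(\min\big\{1,\,n\sqrt{H/m}\big\}\Big).$$
*In particular, they tend to zero if and only if $m/(n^2H)\to\infty$.*

## 4 Half of the $k$-Cover Time

### 4.1 Covering a Dense Chain

Let $M$ be $\Lambda$-dense, so that $1/(\Lambda n)\le\pi_i\le\Lambda/n$. For the analysis, label the states so that $\pi_1\le\dots\le\pi_n$, and put
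$$t_*=\max_{r\in[n]}\frac{\log r}{\pi_r}.$$
Then $\Lambda^{-1}n\log n\le t_*\le\Lambda n\log n$ and $\pi_it_*\ge\max\{\log i,\Lambda^{-2}\log n\}$. Hence any maximizer $r$ is at least $n^{1/\Lambda^2}$, and
$$\sum_ie^{-(1+s)\pi_it_*}\le(1+\log n)\,n^{-s/\Lambda^2}\qquad(s\ge0).\tag{1}$$

**Lemma 1.** *Fix $\vartheta\in(0,1/2)$. The following hold uniformly over $\Lambda$-dense chains and initial states.*

*(i) For large $n$ and all $t\ge n$, $\Pr(N_i(t)<k)\le\vartheta^{-k}e^{-(1-2\vartheta)\pi_it}$.*

*(ii) Let $F\subseteq[n]$ and $t=O(n\log n)$, and suppose $\Sigma=\sum_{i\in F}e^{-\pi_it}\to\infty$. With probability $1-o(1)$, at least $\Sigma/2$ states of $F$ are unvisited at time $t$.*

*(iii) If $1\le k=o(\log n)$, then $t^{(k)}_{\rm cov}=(1+o(1))t_*$.*

**Proof of Lemma 1:** Each row dominates $\Lambda^{-1}$ times the uniform distribution, so $M$ contracts total variation by the factor $1-1/\Lambda$. Consequently
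$$|(M^\ell)_{xy}-\pi_y|\le(\Lambda/n)(1-1/\Lambda)^{\ell-1}\qquad(\ell\ge1).$$
Let $L=\lfloor\sqrt n\rfloor$, and let $B$ consist of one or two states. From any state, the expected number of visits to $B$ in the next $L$ steps is $L\pi(B)+O(1/n)$. The expected number of pairs of visits is $O(L^2/n^2)$. Therefore
$$\Pr\nolimits_x(\{X_1,\dots,X_L\}\cap B\ne\emptyset)=L\pi(B)+O(1/n).\tag{2}$$

Cut the trajectory into blocks of length $L$. By (2), $N_i(t)$ stochastically dominates a binomial variable $Y$ with mean $(1-o(1))\pi_it$. Part (i) follows from
$$\Pr(Y<k)\le\vartheta^{-k}\,\mathbb E\vartheta^Y\le\vartheta^{-k}e^{-(1-\vartheta)\mathbb EY}.\tag{3}$$

For $t=O(n\log n)$, multiplying over blocks in (2) shows that $X_1,\dots,X_t$ avoid $B$ with probability $(1+o(1))e^{-\pi(B)t}$. So the number of states of $F$ that they miss has mean $(1+o(1))\Sigma$ and variance $O(\Sigma)+o(\Sigma^2)$. Chebyshev's inequality gives (ii).

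Apply (ii) with $t=\lfloor(1-\vartheta)t_*\rfloor$ and $F=[r]$, where $r$ is a maximizer. Then $\Sigma\ge r^\vartheta\to\infty$, so $t^{(k)}_{\rm cov}\ge(1-\vartheta-o(1))t_*$. Conversely, by (i) and (1), some state has fewer than $k$ visits at time $\lceil(1+s)t_*/(1-2\vartheta)\rceil$ with probability at most $n^{o(1)-s/\Lambda^2}$, uniformly in $s\ge0$. Integrating over $s$ gives $t^{(k)}_{\rm cov}\le(1+o(1))t_*/(1-2\vartheta)$. As $\vartheta$ is arbitrary, (iii) follows. ■

### 4.2 Upper Bound

The simulator invents samples for the rows that it has seen too rarely. It uses two stages, so that the set of these rows is independent of the values it collects in the second stage.

**Proof of Theorem 1(a):** By discarding data, assume $m\le2\Lambda n\log n$. The simulator proceeds as follows.

1. Record all successors during the first $\lfloor\epsilon m/4\rfloor$ steps. Let $A$ be the set of states with fewer than $k$ recorded successors.
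2. Divide the rest of the trajectory alternately into gaps of $\lceil\log^2n\rceil$ steps and windows of $L=\lceil\log^3n\rceil$ steps. Use an independent Poisson number of windows, with mean $(1-\epsilon/2)m/L$. In each, record only the first transition that starts in $A$, if there is one.
3. For each $i\in A$, form a batch of size $k$. If step 2 recorded at least $k$ successors of $i$, use the first $k$. Otherwise use $k$ independent uniform states.
4. Append the batches to the lists from step 1, and output the first $k$ entries of every list.

There are enough windows with probability $1-o(1)$, and otherwise the output is arbitrary. By Lemma 1(i) and Markov's inequality, $|A|\le n^{1-c}$ with probability $1-o(1)$. At a total variation cost of $m(1-1/\Lambda)^{\log^2n}=o(1)$, we may treat the windows as independent stationary trajectories, independent of step 1.

Condition on step 1, with $|A|\le n^{1-c}$. A window records a transition from a given $i\in A$ with probability at least
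$$L\pi_i-L^2\Lambda^2|A|/n^2=(1-o(1))L\pi_i.$$
Given this event, the recorded successor has law $M_i$. By Poisson splitting, the records of different states are independent, and state $i$ receives a Poisson number of independent samples from $M_i$. Since $(1-\epsilon/2)(\frac12+\epsilon)>(1+\epsilon)/2$, Lemma 1(iii) shows that the Poisson mean is at least $(1+\epsilon)\pi_it_*/2$ for large $n$.

The batches are therefore independent, with laws
$$(1-p_i)M_i^{\otimes k}+p_i\,\mathrm{Unif}^{\otimes k}.$$
Inequality (3) also holds for Poisson variables. Choosing $\vartheta$ with $(1-\vartheta)(1+\epsilon)=1+\epsilon/2$ gives $p_i^2\le\vartheta^{-2k}e^{-(1+\epsilon/2)\pi_it_*}$. Moreover $\chi^2(\mathrm{Unif}^{\otimes k}\|M_i^{\otimes k})\le\Lambda^k$. By (1), the KL divergence of the batches from exact batches is at most
$$\sum_{i\in A}p_i^2\Lambda^k\le(\Lambda/\vartheta^2)^k(1+\log n)\,n^{-\epsilon/(2\Lambda^2)}=o(1).$$
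With exact batches, the output has law $\mathsf G_k(M)$ by Fact 2. ■

### 4.3 Lower Bound

We hide random signs in the rows. A true sample is correlated with one of these signs. A simulator achieves no correlation on an unvisited row, and it cannot make up the loss on the visited rows.

**Proof of Theorem 1(b):** For large $n$, every $M\in\mathcal B(P)$ is $2\Lambda$-dense. Contraction gives $\|\pi^M-\pi^P\|_1=O(1/\log n)$. Then $\pi^M=\pi^MM$ gives $\pi^M_j=(1+o(1))\pi^P_j$ uniformly in $j$. The claim about cover times follows from Lemma 1(iii). At a cost of $o(1)$, we may also take $X_0\sim\pi^P$ for every $M$.

Let $r$ attain the maximum defining $t_*(P)$, and let $\beta=1/\log n$. In each row $i\le r$, sort the entries of $P_i$ and pair consecutive ones, leaving the last one unpaired if $n$ is odd. Give the two members of each pair the labels $u_{ij}=\pm1$. Let $w_{ib}$ be the smaller entry of pair $b$. By telescoping,
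$$2\sum_bw_{ib}\ge1-2\Lambda/n.$$
Draw independent uniform signs $z_{ib}$ and set
$$M_{ij}=P_{ij}+\beta z_{ib}u_{ij}w_{ib}\qquad(i\le r,\ j\text{ in pair }b).$$
Leave the other entries unchanged. Then $M\in\mathcal B(P)$.

Given row samples, real or simulated, let $Y_i$ be the first sample of row $i$, and let $b(Y_i)$ be its pair. Define
$$W=\sum_{i\le r}z_{i,b(Y_i)}\,u_{i,Y_i},$$
where an unpaired $Y_i$ contributes zero. For real samples, the terms are independent and bounded by one, and $\mathbb EW\ge\beta r(1-2\Lambda/n)\ge\beta r-1$.

Now consider any simulator, and condition on its input and output. The likelihood of the trajectory factorizes over the signs, so they remain independent. Each observed transition from $i$ into pair $b$ contributes a factor $1+az_{ib}$ with $|a|\le\beta$. If there are $\ell$ such transitions, the conditional mean of $z_{ib}$ has absolute value at most $\tanh(\ell\operatorname{artanh}\beta)\le\ell\beta$.

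Let $U$ be the number of unvisited states in $[r]$. Let $K$ count the pairs of times at which the trajectory moves from the same state of $[r]$ into the same pair. Then $W$ has conditional mean at most $\beta(r-U+K)$ and conditional variance at most $r$.

Density gives $\mathbb EK=O(m^2/n^2)=O(\log^2n)$. For $i\le r$ we have $\pi_i^Mm\le(\frac12-\epsilon+o(1))\log r$. Lemma 1(ii) therefore gives $U\ge r^{1/2+\epsilon-o(1)}$ with probability $1-o(1)$.

Since $r\ge n^{1/\Lambda^2}$, Chebyshev's inequality shows that the event $W\ge\beta r-r^{1/2+\epsilon/2}$ has probability $1-o(1)$ for real samples and $o(1)$ for simulated samples. So the simulator's error, averaged over the signs, is $1-o(1)$. ■

## 5 Upper Bound at Equal Sample Size

In this section we prove Theorem 2. Put $R=m/H$. We may assume that $R\ge D$ and that $R$ exceeds a large constant, since otherwise the bound is trivial.

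The number of visits to state $i$ differs from $k_i$ by a random amount. Both simulators absorb this difference with artificial samples. They correct the deviation of each time phase during the next, shorter phase. A margin built up at the start makes late corrections rare, which keeps their total cost bounded.

### 5.1 Visit Counts

Fix a state $i$, and let $Z(t)=N_i(t)-\pi_it$.

**Lemma 2.** *From any initial state, $|\mathbb EZ(t)|\le\pi_iH$ for all $t$. For $t\ge H$, $x\ge0$ and any stopping time $V\le t$,*
$$\Pr\big(|Z(t)|>x\pi_i\sqrt{tH}\big)\le Ce^{-cx},\qquad\mathbb EZ(V)^2\le C\pi_i^2tH.$$

**Proof of Lemma 2:** Let $h(y)=\mathbb E_y\min\{t\ge0:X_t=i\}\in[0,H]$. Then $Mh-h=\mathbb 1_{\{i\}}/\pi_i-1$, so
$$W_t=Z(t)/\pi_i-h(X_t)+h(X_0)$$
is a martingale. This proves the first claim.

For $s\le\lceil H\rceil$, it follows that $\mathbb E_yN_i(s)\le3\pi_iH$ for every $y$. Expanding a $p$-th power over ordered tuples of times and using the Markov property gives $\mathbb E_yN_i(s)^p\le p!\,(3\pi_iH)^p$. Hence $\mathbb E_y|W_s|^p\le p!\,(6H)^p$. Since $W_s$ has mean zero,
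$$\mathbb E_ye^{\theta W_s}\le e^{C\theta^2H^2}\qquad\text{for }|\theta|\le1/(12H).$$
Multiply over at most $2t/H$ blocks and take $\theta=\pm1/(12\sqrt{tH})$ to obtain the tail bound. The last claim follows from $\mathbb EW_V^2\le\mathbb EW_t^2\le CtH$. ■

### 5.2 The Insertion Schedule

Let $J=\lceil\frac12\log_2R\rceil$. Set $t_j=m-\lfloor m2^{-j}\rfloor$ for $0\le j\le J$, and $t_{J+1}=m$. Phase $j$ consists of the times $t_{j-1}\le t<t_j$. Its length $\ell_j$ satisfies
$$\ell_j=\Theta(m2^{-j}),\qquad\ell_j\ge H\sqrt R/4,\qquad\ell_{j+1}\ge\ell_j/3.$$

The following quantities are defined separately for each state $i$. Let $d_i$ be the support size of $M_i$, and put
$$r=\lfloor\pi_im/4\rfloor,\qquad\sigma=\pi_i\sqrt{mH}\ge\sqrt R,\qquad\xi_j=Z(t_j)-Z(t_{j-1}).$$
Let $\hat M_i$ be the empirical distribution of the first $r$ successors of $i$. For the analysis, we extend the trajectory beyond time $m$ if necessary. Put $\chi_i^2=\chi^2(\hat M_i\|M_i)$, so that $\mathbb E\chi_i^2=(d_i-1)/r$. Call $i$ *trained* if $N_i(t_1)\ge r$.

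Define the demands
$$g_1=|\xi_1|+6\sigma,\qquad g_j=|\xi_j|\,\mathbb 1\{|\xi_j|>\sigma2^{-j/4}\}\quad(2\le j\le J).$$
If $t$ lies in phase $j+1\ge2$ and $X_t=i$ is trained, set
$$\eta_t=\min\Big\{\frac12,\ \frac{8g_j}{\pi_i\ell_{j+1}}\Big\}.$$
Otherwise set $\eta_t=0$. The rate $\eta_t$ can be computed from $\pi,m,H$ and $X_0,\dots,X_t$.

**Lemma 3.** *Let $X$ be a Markov chain with matrix $M$ with respect to a filtration $(\mathcal F_t)$. Let $B_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable marks. Suppose that $\Pr(B_t=1\mid\mathcal F_t)\ge\eta_t/2$ whenever $\eta_t>0$ and $\chi^2_{X_t}\le2$. Then, for each $i$,*
$$\Pr\Big(\sum_{t<m:X_t=i}B_t<|N_i(m)-k_i|\Big)\le\frac{Cd_i}R,\tag{4}$$
$$\mathbb E\sum_{t<m:X_t=i}\eta_t^2\chi_i^2\le\frac{Cd_i}R.\tag{5}$$

**Proof of Lemma 3:** Consider the event
$$\chi_i^2\le2,\qquad|\xi_{J+1}|\le\sigma2^{-(J+1)/4},\qquad|\xi_j|\le\pi_i\ell_j/100\ \text{ for all }j.$$
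By Markov's inequality and Lemma 2, it fails with probability at most $Cd_i/R+CJe^{-cR^{1/8}}\le Cd_i/R$. On this event, $i$ is trained and phase $j$ contains at least $\pi_i\ell_j/2$ visits to $i$. Also $g_j\le\pi_i\ell_j/50$, so the cap $1/2$ is never reached. Finally, since $\sum_{j\ge2}2^{-j/4}<5$,
$$|N_i(m)-k_i|\le1+\sum_{j\le J+1}|\xi_j|\le\sum_{j\le J}g_j.$$

Condition on $\mathcal F_{t_j}$, and suppose that $g_j>0$, $i$ is trained, $\chi_i^2\le2$ and the cap is not reached. Each visit to $i$ in phase $j+1$ is then marked with conditional probability at least $4g_j/(\pi_i\ell_{j+1})$. Compare the marks with a binomial variable of mean at least $2g_j$. The probability that the phase has at least $\pi_i\ell_{j+1}/2$ visits but fewer than $g_j$ marks is at most $e^{-g_j/4}$. A nonzero demand is at least $\sigma2^{-J/4}\ge cR^{3/8}$, so a union bound proves (4).

We turn to (5). Given $\mathcal F_{t_j}$, phase $j+1$ contains at most $2\pi_i\ell_{j+1}$ visits to $i$ in expectation. For $j\ge2$, Lemma 2 gives
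$$\mathbb E[g_j^2\mid\mathcal F_{t_1}]\le C\sigma^22^{-j}\exp(-c2^{j/4}).$$
The variable $\chi_i^2\mathbb 1_{\rm trained}$ is $\mathcal F_{t_1}$-measurable. Hence the left side of (5) is at most
$$\frac C{\pi_im}\sum_{j\le J}2^j\,\mathbb E[\chi_i^2\mathbb 1_{\rm trained}\,g_j^2]\le\frac C{\pi_im}\,\mathbb E[\chi_i^2\mathbb 1_{\rm trained}(\sigma^2+\xi_1^2)].$$
Since $\sigma^2/(\pi_imr)\le C/R$, it remains to show that
$$\mathbb E[\chi_i^2\mathbb 1_{\rm trained}\,\xi_1^2]\le Cd_i\sigma^2/r.\tag{6}$$

Let $Y_1,\dots,Y_r$ be the first $r$ successors of $i$. Then
$$\chi_i^2=r^{-2}\sum_{s,s'}\kappa(Y_s,Y_{s'}),\qquad\kappa(a,b)=\mathbb 1\{a=b\}/M_{ia}-1.$$
Under $M_i\otimes M_i$, the kernel $\kappa$ has mean zero in each argument and second moment $d_i-1$. So the part with $s\ne s'$ has $L^2$ norm at most $\sqrt{2d_i}/r$. As $\mathbb E\xi_1^4\le C\sigma^4$, Cauchy–Schwarz bounds its contribution to (6) as required.

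For the diagonal part, let $V_s$ be the time of the $s$-th visit to $i$. Training implies $V_s<t_1$. On the event $V_s<t_1$, Lemma 2 and the Markov property give
$$\mathbb E[\xi_1^2\mid\mathcal F_{V_s+1}]\le C(Z(V_s)^2+\sigma^2),\qquad\mathbb E[1/M_{i,Y_s}\mid\mathcal F_{V_s}]=d_i.$$
Also $\mathbb EZ(\min\{V_s,t_1\})^2\le C\sigma^2$. Each of the $r$ diagonal terms thus contributes at most $Cd_i\sigma^2/r^2$, which proves (6). ■

### 5.3 The Two Simulators

**Proof of Theorem 2:** At time $t$, with $X_t=i$, consider two ways to draw a value and a mark.

- In a *mixed draw*, the mark is $1$ with probability $\eta_t$. The value comes from $\hat M_i$ if the mark is $1$, and from $M_i$ otherwise. Its law is $\tilde M_i=(1-\eta_t)M_i+\eta_t\hat M_i$.
- In a *clean draw*, the value comes from $M_i$. The mark is then drawn from the conditional law that it has, given this value, in a mixed draw.

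Since $\tilde M_i\ge M_i/2$, the KL divergence between the two draws is at most $2\eta_t^2\chi_i^2$ in either direction.

*From a trajectory to row samples.* At each time $t<m$, with $X_t=i$, toss a coin $B_t$ of bias $\eta_t$. If $B_t=1$, append a sample from $\hat M_i$ to list $i$. In either case, then append $X_{t+1}$. Output the first $k_i$ entries of each list, padding arbitrarily if necessary.

By (4), padding is needed with probability at most $CD/R$. At this cost, suppose that it is done with true samples. The process can then be described as follows. At each time, make a mixed draw and append its value. If the mark is $0$, this value is the next state. If the mark is $1$, draw the next state from $M_i$ and append it as well.

Replacing all mixed draws by clean ones makes the output exactly $\mathsf G_{\mathbf k}(M)$, by Fact 2. In the mixed process, $X$ is a true trajectory. So the chain rule and (5) give $\mathrm{KL}(\text{mixed}\,\|\,\text{clean})\le CD/R$. The error is at most $CD/R+C\sqrt{D/R}$.

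*From row samples to a trajectory.* Draw $X_0\sim\pi$. At time $t$, with $X_t=i$, draw the next state from $\hat M_i$ with probability $\eta_t$. Otherwise use the next unused sample of row $i$. If the row is exhausted, continue arbitrarily.

With unlimited samples, this process moves by mixed draws. In the corresponding clean process, $X$ has law $\mathsf T_m(M)$. By Jensen's inequality, a clean draw is marked with probability
$$\eta_t\sum_j\hat M_{ij}\frac{M_{ij}}{\tilde M_{ij}}\ \ge\ \frac{\eta_t}{\sum_j\hat M_{ij}\tilde M_{ij}/M_{ij}}=\frac{\eta_t}{1+\eta_t\chi_i^2},$$
where the sums run over the support of $M_i$. This is at least $\eta_t/2$ when $\chi_i^2\le2$, so Lemma 3 applies to the clean process.

By (5), $\mathrm{KL}(\text{clean}\,\|\,\text{mixed})\le CD/R$. By (4), with probability at least $1-CD/R$, the clean process makes at most $k_i$ unmarked draws from each row $i$. The mixed process therefore exhausts a row with probability at most $CD/R+C\sqrt{D/R}$, and the total error is at most $C\sqrt{D/R}$. ■

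## 6 Lower Bound at Equal Sample Size

In this section we prove Theorem 3. A trajectory leaves a set of states as often as it enters it, up to one. In row samples, inflow and outflow fluctuate independently. So their difference fluctuates more in row samples, and their sum fluctuates more in a trajectory. We turn each discrepancy into an estimation problem that the target solves better than the source.

### 6.1 The Prior

Fix a small constant $x_0>0$. Put
$$q_*=\min\big\{\lfloor n/2\rfloor,\ \lfloor(x_0\gamma m/4)^{1/3}\rfloor\big\},\qquad h=2\lceil n/(2q_*)\rceil,\qquad q=\lfloor n/h\rfloor,$$
$$\alpha=h/n,\qquad\nu=\gamma m\alpha^2,\qquad x=q/\nu.$$
Then $q_*/2-1\le q\le q_*$ and $1/(q+1)<\alpha\le1/q$. By taking $n_0$ large, we may assume that $q$ exceeds any prescribed constant. Moreover,
$$c\min\{x_0,\ n^3/(\gamma m)\}\le x\le x_0.\tag{7}$$
It suffices to bound both deficiencies below by $c\sqrt x$.

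Split the states into groups $1,\dots,q$ of size $h$, and a possibly empty group $0$ of smaller size. In each of the groups $1,\dots,q$, label half of the states $u_i=1$ and half $u_i=-1$. A *cell* is a pair $e=(a,b)$ of distinct elements of $[q]$. Draw independent $\theta_e\sim\mathcal N(0,1/\nu)$, and set
$$Q_{ij}=\frac{1+u_iu_j\tanh\theta_{ab}}n\qquad(i\text{ in group }a,\ j\text{ in group }b).$$
Set all other entries to $1/n$. Then $Q$ is doubly stochastic. The chain $M=(1-\gamma)\mathrm{Id}+\gamma Q$ lies in $\mathcal U_\gamma$ except with probability at most $2q^2e^{-\nu/8}\le Cx$.

For either kind of data, let $S_e$ be the number of observed transitions in cell $e$, and let $U_e$ be the sum of $u_iu_j$ over those transitions. The array $S$ is independent of $\theta$, and $\mathbb ES_e=\nu$. Put $\hat\theta_e=U_e/(S_e+\nu)$.

**Lemma 4.** *For either kind of data, the expected total variation distance between the posterior law of $\theta$ and $\bigotimes_e\mathcal N(\hat\theta_e,1/(S_e+\nu))$ is at most $x$.*

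**Proof of Lemma 4:** The posterior is a product, with factors proportional to
$$\exp(-\nu\theta_e^2/2+U_e\theta_e-S_e\log\cosh\theta_e).$$
The logarithm of the density of this factor with respect to the stated Gaussian has derivative $S_e(\theta_e-\tanh\theta_e)$. Its absolute value is at most $S_e|\theta_e|^3/3$. By Fact 1, the expected KL divergence in one cell is at most $\mathbb E[S_e\theta_e^6]/18\le\nu^{-2}$. Sum over the cells and apply Pinsker's and Jensen's inequalities. ■

### 6.2 Comparing the Flows

If the target is $\mathsf G_k$, let $\mathcal W$ be the set of weights $w_{ab}=1+s_a-s_b$ with $s\in\{0,1\}^q$. If the target is $\mathsf T_m$, let it be the set of weights $w_{ab}=s_a+s_b$ with $s\in\{0,1\}^q$. In both cases $0\le w_e\le2$. Define
$$\Phi(S)=\max_{w\in\mathcal W}\sum_ew_e(S_e-\nu).$$

**Lemma 5.** *For either kind of data, $\operatorname{Var}S_e\le4\nu$ and*
$$\mathbb E\max_{w\in\mathcal W}\Big(\sum_ew_e(S_e-\nu)\Big)^2\le Cq^3\nu.\tag{8}$$
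*For large $q$, in either direction of simulation,*
$$\mathbb E_{\rm target}\Phi-\mathbb E_{\rm source}\Phi\ge cq\sqrt{q\nu}.\tag{9}$$

**Proof of Lemma 5:** Define the centred flows $O_a=\sum_b(S_{ab}-\nu)$ and $I_a=\sum_b(S_{ba}-\nu)$, summing over $b\in[q]\setminus\{a\}$. Below, $o(1)$ refers to $q\to\infty$. Note that $\nu\ge q$.

For row samples, $S_e$ is binomial with mean $\nu$. The flows $O_a$ and $I_a$ are independent centred binomials, because they use disjoint rows. Both have variance at most $q\nu$, and $\operatorname{Var}I_a=(1-o(1))q\nu$.

For a trajectory, the group of the current state is resampled with probability $\gamma$ at each step, in proportion to the group sizes. The initial group and the successive resampled groups form an independent sequence, and the number of resamplings is an independent $\mathrm{Bin}(m,\gamma)$ variable. Extend $S_{ab}$ to all $a,b\in\{0,\dots,q\}$ by counting consecutive pairs in this sequence. Indicators of non-overlapping pairs are independent, so conditioning on the number of resamplings gives $\operatorname{Var}S_{ab}\le4\nu$.

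Let $V_a$ be the centred number of resamplings that land in group $a$. It is a centred $\mathrm{Bin}(m,\gamma\alpha)$ variable, with variance $(1+o(1))q\nu$. The flows $O_a$ and $I_a$ differ from $V_a$ only by centred versions of $S_{aa},S_{a0},S_{0a}$ and a bounded endpoint term. Hence
$$\|O_a-V_a\|_2+\|I_a-V_a\|_2\le C\sqrt\nu.$$

For both kinds of data, $|\sum_ew_e(S_e-\nu)|\le2\sum_a(|O_a|+|I_a|)$, which proves (8).

By the central limit theorem, a centred binomial with large variance $v$ has mean absolute value at least $0.79\sqrt v$. Using also Jensen's inequality and Cauchy–Schwarz for row samples, we obtain the following for large $q$.

| | $\mathbb E\lvert O_a-I_a\rvert/\sqrt{q\nu}$ | $\mathbb E\lvert O_a+I_a\rvert/\sqrt{q\nu}$ |
|---|---|---|
| Trajectory | $\le0.1$ | $\ge1.5$ |
| Row samples | $\ge0.7$ | $\le\sqrt2$ |

For the first family of weights, $\Phi=\sum_aO_a+\sum_a(O_a-I_a)_+$. For the second, $\Phi=\sum_a(O_a+I_a)_+$. Since $\mathbb EY_+=\frac12\mathbb E|Y|$ for centred $Y$, the two columns give (9) in the two directions. ■

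### 6.3 A Bounded Test

Let $\zeta_e$ be independent standard Gaussians, and let $\psi=\arctan$. For $w\in\mathcal W$ and a positive array $\rho$, define
$$F_{w,\rho}=\frac1q\sum_ew_e(\rho_e\zeta_e^2-1),\qquad\psi_w(t)=\frac{\psi(t)-\mathbb E\psi(F_{w,\mathbf 1})}{\mathbb E\psi'(F_{w,\mathbf 1})}.$$
As $\mathbb EF_{w,\mathbf 1}^2\le8$, Jensen's inequality shows that the denominator is at least $1/9$. So $\psi_w$ is increasing, and it and its first two derivatives are bounded by a universal constant. By construction,
$$\mathbb E\psi_w(F_{w,\mathbf 1})=0,\qquad\mathbb E\psi_w'(F_{w,\mathbf 1})=1.$$

**Lemma 6.** *For either kind of data, put $\rho_e=2\nu/(S_e+\nu)$. Then*
$$\mathbb E\max_{w\in\mathcal W}\Big|\mathbb E_\zeta\psi_w(F_{w,\rho})+\frac1{2q\nu}\sum_ew_e(S_e-\nu)\Big|\le C(x+\nu^{-1/2}).$$

**Proof of Lemma 6:** We have $|\rho_e-1|\le|S_e-\nu|/\nu$, so $\mathbb E(\rho_e-1)^2\le4/\nu$. Also
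$$\rho_e-1=-\frac{S_e-\nu}{2\nu}+\frac{(S_e-\nu)^2}{2\nu(S_e+\nu)}.$$
Thus $F_{w,\rho}=F_{w,\mathbf 1}+A+A'+B$, where
$$A=-\frac1{2q\nu}\sum_ew_e(S_e-\nu),\qquad0\le A'\le\frac1{q\nu^2}\sum_e(S_e-\nu)^2,$$
$$B=\frac1q\sum_ew_e(\rho_e-1)(\zeta_e^2-1).$$
Remove $A'$ using the bound on $\psi_w'$, and apply Taylor's theorem to the rest. This gives
$$|\mathbb E_\zeta\psi_w(F_{w,\rho})-A|\le C(A'+A^2+\mathbb E_\zeta B^2)+\big|\mathbb E_\zeta[\psi_w'(F_{w,\mathbf 1})B]\big|.$$
By Lemma 5, $\mathbb E\max_w(A'+A^2)\le Cx$ and $\mathbb E\max_w\mathbb E_\zeta B^2\le C/\nu$.

For the last term, deleting the summand indexed by $e$ from $F_{w,\mathbf 1}$ makes it independent of $\zeta_e$. Since $\psi_w'$ is Lipschitz, it follows that
$$\big|\mathbb E_\zeta[\psi_w'(F_{w,\mathbf 1})(\zeta_e^2-1)]\big|\le C/q.$$
The last term is therefore at most $Cq^{-2}\sum_e|\rho_e-1|$, whose mean is at most $C\nu^{-1/2}$. ■

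**Proof of Theorem 3:** For data $y$ in the format of the target, let $w(y)$ attain the maximum in $\Phi(S(y))$. Consider the bounded function
$$f(\theta,y)=\psi_{w(y)}\Big(\frac1q\sum_ew_e(y)\big[2\nu(\theta_e-\hat\theta_e(y))^2-1\big]\Big).$$
By Lemma 4, replacing a posterior by its Gaussian approximation changes the expectation of $f$ by at most $Cx$.

First let $y$ be real target data. Under the Gaussian approximation, the argument of $\psi_{w(y)}$ has conditional law $F_{w(y),\rho}$, with $\rho$ computed from $y$. Lemma 6 gives
$$\mathbb E_{\rm real}f\le-\frac{\mathbb E_{\rm target}\Phi}{2q\nu}+C(x+\nu^{-1/2}).$$

Next let $y$ be the output of any simulator. Given the source data, $\theta$ is independent of $y$. Condition on both, and use the Gaussian approximation to the source posterior. The variables $2\nu(\theta_e-\hat\theta_e(y))^2$ are then independent, with laws $\rho_e(\zeta_e+a_e)^2$. Here $\rho$ is computed from the source, and the shifts $a_e$ are fixed by the conditioning.

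Each of these variables stochastically dominates $\rho_e\zeta_e^2$. The weights are nonnegative and $\psi_w$ is increasing, so the conditional mean of $f$ is at least $\mathbb E_\zeta\psi_{w(y)}(F_{w(y),\rho})$. Lemma 6 is uniform in $w$, and therefore
$$\mathbb E_{\rm sim}f\ge-\frac{\mathbb E_{\rm source}\Phi}{2q\nu}-C(x+\nu^{-1/2}).$$

Subtracting, and using (9) and $\nu^{-1/2}=\sqrt{x/q}$, we get
$$\mathbb E_{\rm sim}f-\mathbb E_{\rm real}f\ge c\sqrt x-C\big(x+\sqrt{x/q}\big).$$
If the simulator has error at most $\delta$ on $\mathcal U_\gamma$, the left side is at most $C(\delta+x)$, because $f$ is bounded and $\Pr(M\notin\mathcal U_\gamma)\le Cx$. For $x_0$ small and $q$ large, this forces $\delta\ge c\sqrt x$. The theorem follows from (7). ■

## 7 Conclusion

We compared trajectories and row samples as sources of data for all tasks at once. For dense chains and $k=o(\log n)$, a trajectory can stand in for $k$ samples per row after half of the $k$-cover time, and no sooner. At equal sample size, the error of the best conversion for doubly stochastic chains is of order $\min\{1,n\sqrt{H/m}\}$ in both directions, with no logarithmic factor.

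Two questions remain. Theorem 1 uses density in both of its parts, and we do not know the corresponding constant for sparse chains. Theorem 3 shows that Theorem 2 is tight over classes of chains, and a formula for the deficiency near each individual chain is still missing.
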